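# How Much Separation Can a Linear Reduction Lose? Sharp Exponents for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum separation subspace is defined through the largest squared Hellinger distance $\mathcal D_q$ between two classes that a $q$-dimensional linear reduction can display. For general classes, $\mathcal D_q$ may be arbitrarily small while $\mathcal D_{q+1}$ stays large. We show that log-concavity rules this out, and we quantify by how much. For $q\le r-2$,
$$\mathcal D_q\ \gtrsim\ \mathcal D_r^{\,1+\frac{(r-1)(r-q)}{2r-q-1}}$$
up to a logarithmic factor, and the exponent cannot be improved. The bound requires no smoothness, common support or condition on the covariances, and its constants do not depend on the number of predictors. For $q=r-1$ the optimal exponent lies in $[2-1/r,\,2]$, and it equals $2$ when $r=2$. We also show that one added direction always recovers a fixed power of the separation missed by a given reduction. This gives a criterion for near-sufficiency and a convergence rate for forward selection, both depending only on the structural dimension.

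**Keywords:** Cramér–Wold theorem; Hellinger distance; log-concave density; projection pursuit; Radon transform; sufficient dimension reduction.

## 1. Introduction

### 1.1 Maximum separation

Let $Y\in\{1,2\}$ be a class label, and let $X\in\mathbb R^p$ have density $f_j$ in class $j$. A linear reduction $B^TX$ is sufficient if $Y$ and $X$ are independent given $B^TX$ (Cook, 1998). Write
$$H^2(f_1,f_2)=\tfrac12\int(\sqrt{f_1}-\sqrt{f_2})^2,$$
and let $\mathcal H(B^TX)$ be this distance between the two class distributions of $B^TX$.

**Definition 1** (Zhang, Mai and Zou, 2020). *The maximum separation in dimension $q$ is $\mathcal D_q=\sup_{B\in\mathbb R^{p\times q}}\mathcal H(B^TX)$. A maximum separation subspace (MASES) is a subspace $\mathrm{span}(\beta)$ of smallest dimension $d$ with $\mathcal H(\beta^TX)=\mathcal H(X)$.*

Zhang, Mai and Zou proved that $\mathcal H(B^TX)=\mathcal H(X)$ is equivalent to sufficiency. They used the criterion to construct summary plots, to extract directions sequentially, and to choose the structural dimension $d$.

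### 1.2 What a low-dimensional view can miss

These uses rest on two expectations. If no low-dimensional view separates the classes appreciably, the classes should be close. If no added direction improves a reduction appreciably, the reduction should be nearly sufficient.

The theorem of Cramér and Wold (1936) gives an exact version of the first statement: $\mathcal D_1=0$ implies $\mathcal D_p=0$. The approximate version is false in general (Section 2.3). We study both statements for log-concave classes. These include the linear and quadratic discriminant models and all uniform distributions on convex bodies. They are closed under projection and conditioning (Prékopa, 1973).

### 1.3 Our contributions and other related works

Our main result determines the optimal exponent relating $\mathcal D_q$ to $\mathcal D_r$ for all $q\le r-2$, and for $q=1$ in every dimension. Our second result bounds the gain from one added direction, uniformly in the number of predictors and in the number of directions already chosen.

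The closest earlier results concern weaker metrics or smooth densities. Hahn and Quinto (1985), Bonnotte (2013) and Bobkov and Götze (2024) control weak or transport distances by one-dimensional projections. Meckes and Meckes (2014) compare such distances with total variation for log-concave laws. Natterer (1986) gives Sobolev estimates for the Radon transform. Such tools yield power bounds, but they do not use the sensitivity of the Hellinger distance to regions of low projected density, which determines the exponent here. To our knowledge, the optimal exponent was not known for any $q<r$. For normal classes, divergence-maximizing projections are studied by Chen and Kortje (2024). Greedy selection of projections is classical in projection pursuit (Huber, 1985).

Our proofs use several known ideas:

- Ridge decompositions come from tomography (Logan and Shepp, 1975).
- Our local ellipsoids are those of the entropic barrier (Bubeck and Eldan, 2019), and are equivalent to the regions of Macbeath (1952).
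- The change of variables in Lemma 1 follows Klartag (2006). That lemma is a geometric counterpart of the Fourier decay bound of Brandolini, Hofmann and Iosevich (2003).
- Boundary perturbations appear in the lower bounds of Kim and Samworth (2016).
- Lemma 4 is in the spirit of Eldan and Klartag (2014).

Section 2 states the main bounds, Section 3 treats added directions, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Separation Retained by the Best Reduction

### 2.1 The exponent

For $1\le q<r$, define
$$\kappa(r,q)=\Big(\frac1{r-1}+\frac1{r-q}\Big)^{-1}=\frac{(r-1)(r-q)}{2r-q-1},\qquad \alpha(r,q)=1+\max\{1,\kappa(r,q)\}.$$
We have $\kappa(r,q)\ge1$ exactly when $q\le r-2$.

### 2.2 Main results

**Theorem 1.** *Let $f_1,f_2$ be log-concave densities on $\mathbb R^p$, and let $1\le q<r\le p$. If $\mathcal D_r>0$, then*
$$\mathcal D_q\ \ge\ c\,\mathcal D_r^{\,\alpha(r,q)}\{\log(2/\mathcal D_r)\}^{-C},$$
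*where $c,C>0$ depend only on $r$.*

Taking $r=d$ compares the best $q$-dimensional view with the full separation $\mathcal H(X)$, however large $p$ is.

**Theorem 2.** *Let $1\le q<r\le p$.*

1. *There are log-concave pairs with $0<\mathcal D_r=\mathcal D_p\to0$ and $\mathcal D_q\le C\,\mathcal D_r^{\,1+\kappa(r,q)}\log(1/\mathcal D_r)$, where $C$ depends only on $r$.*
2. *For every $\eta>0$ there are log-concave pairs with $0<\mathcal D_2=\mathcal D_p\to0$ and $\mathcal D_1\le\mathcal D_2^{\,2-\eta}$.*

Thus $\alpha(r,q)$ is optimal whenever $q\le r-2$ or $q=1$. The first optimal exponents are as follows.

| | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|
| $q=1$ | $2$ | $2$ | $5/2$ | $3$ | $7/2$ |
| $q=2$ | | in $[5/3,2]$ | $11/5$ | $19/7$ | $29/9$ |
| $q=3$ | | | in $[7/4,2]$ | $7/3$ | $23/8$ |

### 2.3 Two illustrative examples

The first example shows that some restriction on the classes is needed. Let $\varphi$ be the standard normal density, and take $f_{1},f_2\propto\varphi(x)\{1\pm\cos(n|x|^2)\}$. By the formula for the chi-squared characteristic function, every marginal of dimension less than $p$ is standard normal up to a factor $1+O(n^{-1/2})$. Hence $\mathcal D_{p-1}\to0$, while $\mathcal D_p\to1-2/\pi$.

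The second example explains the exponent informally. Take a convex body in $\mathbb R^r$ with about $\ell^{-(r-1)}$ nearly flat faces of diameter $\ell$. Let the classes differ by an oscillation across a boundary layer of thickness $w$, so that $\mathcal D_r\asymp w$. A projection detects a face only if the normal of that face is within $w/\ell$ of the subspace. For random normals, a $q$-dimensional subspace detects about $\ell^{-(r-1)}(w/\ell)^{r-q}$ faces. Choosing $\ell$ to make this number one gives a projected separation of about $w\ell^{r-1}=w^{1+\kappa}$. The proof of Theorem 2 makes this precise.

## 3. Added Directions and Dimension Selection

Let $\Delta(B)=\mathcal H(X)-\mathcal H(B^TX)$ be the separation missed by $B$.

**Theorem 3.** *Let the classes be log-concave with structural dimension $d\ge1$, and put $\gamma=14d+5$. There is $c_d>0$, depending only on $d$, such that for every matrix $B$ with $p$ rows,*
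$$\sup_{b\in\mathbb R^p}\mathcal H\{(B,b)^TX\}-\mathcal H(B^TX)\ \ge\ c_d\,\Delta(B)^{\gamma}.$$

Define forward selection by starting from the empty matrix $B_0$ and setting $B_{k+1}=(B_k,b)$, where $b$ achieves at least half of the largest possible gain. Each new direction is evaluated jointly with the earlier ones. This differs from the sequential initialization of Zhang, Mai and Zou (2020), which evaluates it marginally.

**Corollary 1.** *Under the assumptions of Theorem 3, for all $q<p$ and $k\ge1$,*
$$\mathcal H(X)-\mathcal D_q\le C_d(\mathcal D_{q+1}-\mathcal D_q)^{1/\gamma},\qquad \Delta(B_k)\le C_d\,k^{-1/(\gamma-1)}.$$

Given a bound on $d$, one small increment of the sequence $\mathcal D_q$ therefore bounds the sum of all later increments.

With more than two classes, MASES uses a weighted sum of pairwise distances. Theorems 1 and 3 extend to that criterion, with constants depending also on the number of classes. It suffices to apply them to the pair with the largest weighted contribution.

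## 4. Discussion

We have not determined the optimal exponent when $q=r-1\ge2$. The gap comes only from regions of low density. If $r=p$ and each density is at least a fixed fraction of its maximum on its support, inequality (A.10) gives the exponent $1+\kappa$ for every $q$. The examples in the first part of Theorem 2 have this property.

The exponent in Theorem 3 has not been optimized. All our results concern the population criterion; estimating and computing its maximizers are separate problems.

## Appendix A. Proofs and Technical Details

### Preliminaries

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the working dimension. We write $|A|$ for volume. Integrals over unit vectors $\theta$ and subspaces $E$ use the invariant probability measures. The marginal of $f$ on $E$ is $\pi_Ef$, and its marginal in direction $\theta$ is $\pi_\theta f$. Densities are taken upper semicontinuous.

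A log-concave density is isotropic if it has mean zero and identity covariance. It then satisfies
$$c\,1\{|x|\le c\}\le f(x)\le Ce^{-c|x|}\tag{A.1}$$
(Lovász and Vempala, 2007, Theorem 5.14; Kim and Samworth, 2016, Theorem 2). By Cauchy–Schwarz, any densities $g_1,g_2$ satisfy
$$\Big|\int\phi\,(g_1-g_2)\Big|\le2H(g_1,g_2)\Big\{\int\phi^2(g_1+g_2)\Big\}^{1/2}.\tag{A.2}$$

Let $K\subset\mathbb R^p$, $p\ge2$, be a convex body contained in a ball of radius $R$, with support function $h_K$. For $x\in K$, put
$$D(x,\xi)=h_K(\xi)-\xi^Tx,\qquad \mathrm d(x)=\mathrm{dist}(x,\partial K).$$
Monotonicity of surface area for convex bodies gives $|\{x\in K:\mathrm d(x)\le t\}|\lesssim R^{p-1}t$.

Let $\Lambda(\xi)=\log\int_Ke^{\xi^Ty}dy$, and let $\Phi$ be its Legendre transform. The map $\xi\mapsto z=\nabla\Lambda(\xi)$ is a diffeomorphism onto the interior of $K$, with inverse $\nabla\Phi$. The density proportional to $e^{\xi^Ty}1_K(y)$ has mean $z$ and covariance $\nabla^2\Lambda(\xi)=\nabla^2\Phi(z)^{-1}$. Define
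$$\|v\|_z^2=v^T\nabla^2\Phi(z)v,\qquad w_z(\theta)=\sup_{\|v\|_z\le1}\theta^Tv,\qquad \mathcal B_z(\rho)=\{y:\|y-z\|_z\le\rho\}.$$
Applying (A.1) to this density, after standardization, gives three facts.

- **(G1)** $D(z,\xi)\lesssim1$, and $\|y-z\|_z\lesssim1+D(y,\xi)$ for $y\in K$.
- **(G2)** $\mathcal B_z(c)\subset K$. Conversely, $z\pm v\in K$ implies $\|v\|_z\lesssim1$. In particular, $1/\mathrm d(z)\asymp\max_{|v|=1}\|v\|_z$.
- **(G3)** For a sufficiently small $c$, $y\in\mathcal B_z(c)$ implies $\|\cdot\|_y\asymp\|\cdot\|_z$.

For the converse in (G2), apply (G1) to whichever of $z\pm v$ has the smaller value of $D(\cdot,\xi)$. For (G3), the points $y\pm v$ lie in $K$ when $\|v\|_z$ is small, so $\|\cdot\|_y\lesssim\|\cdot\|_z$. Then exchange $y$ and $z$.

**Lemma 1.** *For $T>0$, $\ \int|\{y\in K:D(y,\theta)\le T\}|^2\,d\theta\lesssim R^{p-1}T^{p+1}$.*

**Proof.** Take $\xi=s\theta$ with $1/T\le s\le2/T$, and put $z=\nabla\Lambda(\xi)$. By (G1), the cap lies in $\mathcal B_z(C)$, so its squared volume is at most $C\det\nabla^2\Lambda(\xi)$. Also $\mathrm d(z)\le D(z,\theta)\lesssim T$.

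Integrate over these $\xi$ and change variables to $z$. This shows that $T^{-p}$ times the integral in the lemma is at most $C|\{\mathrm d\le CT\}|\lesssim R^{p-1}T$. ∎

The next lemma is the main geometric step. At most points, the local ellipsoid is thin in a direction only if the point is near a supporting hyperplane in that direction. Put
$$T_\theta(x)=\min\{D(x,\theta),D(x,-\theta)\},\qquad\Omega(x)=\sup_{|\theta|=1}\frac{T_\theta(x)}{w_x(\theta)^2}.$$

**Lemma 2.** *For $0<\tau\le R$, $\ \int_{\{\mathrm d\ge\tau\}}\Omega(x)\,dx\lesssim R^{p-1}\log^2(2R/\tau)$.*

**Proof.** Let $\sigma_1(x,z)^2\ge\dots\ge\sigma_p(x,z)^2$ be the eigenvalues of $\|\cdot\|_x^2$ relative to $\|\cdot\|_z^2$.

Fix $x$ with $\mathrm d(x)\ge\tau$, and a unit vector $\theta$ with $T:=D(x,\theta)\le D(x,-\theta)$. Put $\xi=\theta/T$ and $z=\nabla\Lambda(\xi)$. There are $y_\pm\in K$ with $\xi^T(y_\pm-x)=\pm1$. These points and the ellipsoid $\mathcal B_x(c)$ lie in $\{y\in K:D(y,\xi)\le2\}$, hence in $\mathcal B_z(C)$. Together with (G1) and (G2), this gives
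$$\sigma_p\gtrsim1,\qquad w_z(\xi)\asymp1,\qquad \tau\lesssim\mathrm d(z)\lesssim T.$$

We claim that $w_x(\xi)\gtrsim1/\sigma_2$. Measure lengths and orthogonality by $\|\cdot\|_z$, and let $\nu$ be a unit eigenvector for $\sigma_1$. On $\nu^\perp$ we have $\|v\|_x\le\sigma_2\|v\|_z$. The claim follows at once if the functional $\xi$, restricted to $\nu^\perp$, has norm at least a small constant $c_1$.

Otherwise, $y_+$ and $y_-$ lie on opposite sides of $x+\nu^\perp$, at distance at least $c$ from it and at most $C$ from $x$. By (G2), $K$ contains the disc of radius $c/\sigma_2$ about $x$ in this hyperplane. Since $\sigma_2\gtrsim1$, the convex hull of the disc and $y_\pm$ contains a ball of radius $c'/\sigma_2$ about $x$. Now (G2) gives $\sigma_1\lesssim\sigma_2$, so $w_x(\xi)\ge w_z(\xi)/\sigma_1\gtrsim1/\sigma_2$. This proves the claim.

It follows that $T/w_x(\theta)^2\lesssim\sigma_2(x,z)^2/\mathrm d(z)$. By (G3), the same bound holds with $z$ replaced by any point of $\mathcal B_z(c)$. Averaging over this ellipsoid gives
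$$\Omega(x)\lesssim\int_{\{\mathrm d\ge c\tau\}}1\{x\in\mathcal B_z(C)\}\,\frac{\sigma_2(x,z)^2}{\mathrm d(z)}\,\frac{dz}{|\mathcal B_z(1)|}.\tag{A.3}$$

On $\{\mathrm d\ge\tau\}$ we have $\Phi-\min\Phi\lesssim\log(2R/\tau)$. Indeed, parametrize by $s\in[0,1]$ the segment from the minimizer of $\Phi$ through $x$ to $\partial K$. By (G1), the derivative of $\Phi$ along it is at most $C/(1-s)$. At $x$ we have $1-s\ge\tau/(2R)$.

Now fix $z$, and use coordinates in which $\mathcal B_z(1)$ is the unit ball. By the min–max principle,
$$\sigma_2(x,z)^2\le\mathrm{tr}\big(\nabla^2\Phi(x)|_{\nabla\Phi(x)^\perp}\big)=|\nabla\Phi(x)|\,\mathsf H(x),$$
where $\mathsf H$ is the sum of the principal curvatures of the level set of $\Phi$.

The integral of $\mathsf H$ over the part of a level set inside $\mathcal B_z(C)$ is bounded by a constant. To see this, let $n$ be the outer unit normal. The map $(x,s)\mapsto x+sn(x)$, $0<s<1$, is injective by convexity, has Jacobian at least $s\mathsf H(x)$, and takes values in $\mathcal B_z(C+1)$. The coarea formula therefore gives
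$$\frac1{|\mathcal B_z(1)|}\int_{\mathcal B_z(C)\cap\{\mathrm d\ge\tau\}}\sigma_2(x,z)^2dx\lesssim\log(2R/\tau).$$
Finally, integrate (A.3) over $x$ and use $\int_{\{\mathrm d\ge c\tau\}}dz/\mathrm d(z)\lesssim R^{p-1}\log(2R/\tau)$. ∎

**Lemma 3.** *(a) If $g\lesssim1$ is a log-concave density on $\mathbb R$ and $0<T\le1$, then $Tg(t)\lesssim\int_{t-T}^\infty g$.*

*(b) If $\psi\lesssim1$ is a log-concave function on $\mathbb R^p$ with finite positive integral, then averaging over $q$-dimensional subspaces containing $\theta$ gives*
$$\int_{E\ni\theta}\sup\pi_E\psi\ dE\lesssim(\sup\pi_\theta\psi)^{(p-q)/(p-1)}.$$

**Proof.** (a) Let $c_1$ be a small constant. If $g(t-T)\ge c_1g(t)$, then $g\ge c_1g(t)$ on $[t-T,t]$. Otherwise, $g(t-T-s)\le g(t)c_1^{1+s/T}$ for $s\ge0$, so the mass to the left of $t-T$ is at most $1/2$. Either case gives the bound.

(b) Let $\mu=\sup\psi$, and let $\mathcal E$ be the covariance ellipsoid of $\psi/\int\psi$, centred at the origin. By (A.1), $\sup\pi_E\psi\asymp\mu|\mathcal E\cap E^\perp|$, and likewise for $\theta$. Polar coordinates in $\theta^\perp$ and Hölder's inequality give
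$$\int_{E\ni\theta}|\mathcal E\cap E^\perp|\,dE\lesssim|\mathcal E\cap\theta^\perp|^{(p-q)/(p-1)}.$$
It remains to note that $\mu\lesssim\mu^{(p-q)/(p-1)}$. ∎

### Proof for Theorem 1

Marginals of log-concave densities are log-concave, so it suffices to treat $r=p$. Let $\epsilon=\min\{H^2(f_1,f_2),\epsilon_0\}$ for a small constant $\epsilon_0$, and put $L=\log(1/\epsilon)$. Write $A\lessapprox A'$ for $A\le CL^CA'$. Call a quantity *negligible* if it is $O(\epsilon^k)$ for every fixed $k$.

After relabelling the classes and applying an affine map, $f_1$ is isotropic and
$$\int f_1(1-f_2/f_1)_+^2\ge\int(\sqrt{f_1}-\sqrt{f_2})_+^2\ge\epsilon.\tag{A.4}$$
If $f_2$ has a sufficiently small variance in some direction, Chebyshev's inequality and the boundedness of $\pi_\theta f_1$ give $\mathcal D_1\ge c$, and we are done. Otherwise, by (A.1), $\bar f=f_1+f_2$ and all its marginals are bounded by a constant.

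Let $K=\{f_1\ge\epsilon^{p+2}\}$. By (A.1), $K$ lies in a ball of radius $R\lesssim L$, and $\int_{K^c}f_1\lessapprox\epsilon^{p+2}$. Put
$$\delta=\mathcal D_q+\int_{K^c}f_1.$$
Since $\alpha\le p$, it suffices to prove $\delta\gtrapprox\epsilon^\alpha$.

**Step 1: a test function.** Remove from the first integral in (A.4) the set $K^c$, the layer $\{\mathrm d<\epsilon^2\}$, and the set where $1-f_2/f_1<\sqrt\epsilon/2$. At least $\epsilon/2$ remains. Split the remaining region into $O(L^2)$ dyadic classes. One of them, $G$, has volume $V$ and satisfies
$$\lambda\le f_1\le2\lambda\ \text{ and }\ a\le1-f_2/f_1\le2a\ \text{ on }G,\qquad\lambda a^2V\gtrapprox\epsilon.\tag{A.5}$$
Here $\lambda\lesssim1$, $a\le1$ and $V\lessapprox1$. By Lemma 2 and Markov's inequality, $\Omega\lessapprox1/V$ on a subset $G'\subset G$ of volume at least $V/2$.

The function $\log f_1$ is concave on $K$ with oscillation $O(L)$. Put $\rho=ca/L$ with $c$ small. By (G2), $f_1\ge(1-a/2)f_1(x)$ on $\mathcal B_x(\rho)$. Choose a maximal disjoint family $\mathcal B_{x_i}(\rho)$ with $x_i\in G'$. It is finite, because these volumes are bounded below. By (G3), the ellipsoids $\mathcal B_{x_i}(C\rho)$ cover $G'$, so the family has total volume at least $cV$.

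The convex set $\{f_2>f_2(x_i)\}$ does not contain $x_i$. Hence $f_2\le f_2(x_i)$ on an open half-space whose boundary passes through $x_i$. The corresponding half of $\mathcal B_{x_i}(\rho)$ contains an open translate of $\mathcal B_{x_i}(\rho/2)$, on which $f_1-f_2\ge a\lambda/2$.

We use compactly supported cutoffs of Gevrey class 2, whose Fourier transforms are $O(e^{-c|\xi|^{1/2}})$ (Rodino, 1993, Chapter 1). Fix a nonzero such bump in the open unit ball, with values in $[0,1]$. Transport it affinely to each of the smaller ellipsoids to obtain $u_i$. Put $u=\sum_iu_i$ and $U=\int u$. Then
$$V\lesssim U\lessapprox1,\qquad\|u\|_2^2\le U,\qquad\int u(f_1-f_2)\ge a\lambda U/2.\tag{A.6}$$

Let $N=1+\rho^{-1}\sup_{G'}\Omega^{1/2}$, so that $N^2\lessapprox1/(a^2V)\lessapprox1/\epsilon$. If $\delta>N^{-2-2\kappa}$, we are done. Assume from now on that $\delta\le N^{-2-2\kappa}$.

The half-width $b_i(\theta)=\rho w_{x_i}(\theta)$ of the $i$th ellipsoid satisfies
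$$T_\theta(x_i)^{1/2}/N\le b_i(\theta)\le T_\theta(x_i),\qquad\text{and hence }\ b_i(\theta)\ge N^{-2}.\tag{A.7}$$
The first inequality follows from the definition of $N$. The second holds because the ellipsoid lies in $K$.

**Step 2: ridge functions and their location.** Put $M_0=L^3N$, and let $M$ range over $M_0,2M_0,4M_0,\dots$. Take an even Gevrey cutoff $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Set $\chi_{M_0}(s)=\chi(s/M_0)$, and $\chi_M(s)=\chi(s/M)-\chi(2s/M)$ for $M>M_0$. Fourier inversion in polar coordinates gives
$$u(x)=\sum_M\int\phi_{\theta,M}(\theta^Tx)\,d\theta,\qquad\phi_{\theta,M}(t)=c_p\int_{\mathbb R}\chi_M(s)|s|^{p-1}\widehat u(s\theta)e^{ist}ds.\tag{A.8}$$

For $M>M_0$, the contribution of $u_i$ to $|\phi_{\theta,M}(t)|$ is at most $CM^p\int u_i$ times either of
$$\exp\{-c(Mb_i(\theta))^{1/2}\},\qquad\exp\{-c(M\,\mathrm{dist}(t,\theta^T\mathrm{supp}\,u_i))^{1/2}\}.$$
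The first bound uses the decay of $\widehat u_i$. The second uses the decay of the inverse Fourier transform of $\chi_M(s)|s|^{p-1}$. By the first bound and (A.7), the terms with $M>L^3N^2$ have a uniformly negligible sum.

For $M_0<M\le L^3N^2$, put $T=(M_0/M)^2\in[N^{-2},1]$ and
$$J_\theta=\{t:t>h_K(\theta)-T\}\cup\{t:t<-h_K(-\theta)+T\}.$$
Then $\phi_{\theta,M}$ is uniformly negligible outside $J_\theta$. There are two cases.

- If $T_\theta(x_i)\ge T/4$, then $Mb_i(\theta)\ge L^3/2$ by (A.7), and the first bound applies.
- Otherwise, $\theta^T\mathrm{supp}\,u_i$ is within $T/2$ of an endpoint of $\theta^TK$. Its distance from $J_\theta^c$ is at least $T/2$. Since $MT=M_0\sqrt T\ge L^3$, the second bound applies.

**Step 3: directions with large caps.** Fix such an $M$. Let $A(\theta)$ be the sum of the volumes of the two caps $\{y\in K:D(y,\pm\theta)\le2T\}$. Each of the corresponding half-spaces has $f_1$-mass at most $CA(\theta)+\delta$. The $f_2$-mass of any half-space is at most twice its $f_1$-mass plus $4\mathcal D_1$. Lemma 3(a) therefore gives
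$$\sup_{J_\theta}\pi_\theta\bar f\lesssim\{A(\theta)+\delta\}/T.$$

Set $\ell=\sqrt T\,N^{(q-1)/(2p-q-1)}$. Direct calculation gives
$$T\ell^{p-1}\ge N^{-2-2\kappa}\ge\delta,\qquad(MT/\ell)^{p-1}\lessapprox N^{2\kappa},\qquad(M\ell)^{p-q}\lessapprox N^{2\kappa}.\tag{A.9}$$
Call $\theta$ *large* if $A(\theta)>T\ell^{p-1}$, and *small* otherwise. By Lemma 1,
$$\int_{\rm large}\sup_{J_\theta}\pi_\theta\bar f\ d\theta\lesssim\frac{\int A(\theta)^2d\theta}{T^2\ell^{p-1}}\lessapprox(T/\ell)^{p-1}.$$
Plancherel's theorem gives $\int\|\phi_{\theta,M}\|_2^2d\theta\lesssim M^{p-1}U$.

Apply (A.2) in each direction, and then Cauchy–Schwarz in $\theta$. Up to a negligible error, the large directions contribute to $\int u(f_1-f_2)$ at most
$$CL^C\{\delta(MT/\ell)^{p-1}U\}^{1/2}\lessapprox N^\kappa\sqrt{\delta U}.$$

**Step 4: directions with small caps.** For small $\theta$ we have $\sup_{J_\theta}\pi_\theta\bar f\lesssim\ell^{p-1}$. Apply Lemma 3(b) to the nonzero restrictions of $f_1$ and $f_2$ to the two half-spaces defined by $J_\theta$. By Markov's inequality, at least half of the $q$-dimensional subspaces $E\ni\theta$ satisfy
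$$\pi_E\bar f(y)\le C_1\ell^{p-q}\quad\text{for all }y\in E\text{ with }\theta^Ty\in J_\theta.$$
Let $\omega(\theta,\cdot)$ be the indicator of these subspaces divided by their probability, and let $\omega=0$ for large $\theta$. Then $0\le\omega\le2$, and $\omega$ is even in $\theta$.

Averaging over the unit sphere of $E$, define
$$v_E(y)=\int_{\theta\in E}\omega(\theta,E)\,\phi_{\theta,M}(\theta^Ty)\,d\theta,\qquad y\in E.$$
By Fubini's theorem, $\int_{\rm small}\phi_{\theta,M}(\theta^Tx)d\theta=\int v_E(P_Ex)\,dE$, where $P_E$ is the orthogonal projection.

The Fourier transform of $v_E$ on $E$ is a constant multiple of $\omega(\xi/|\xi|,E)\chi_M(|\xi|)|\xi|^{p-q}\widehat u(\xi)$. Also $\int\!\int_EF(\xi)\,d\xi\,dE=c\int_{\mathbb R^p}F(\xi)|\xi|^{q-p}d\xi$ for $F\ge0$. Hence
$$\int\|v_E\|_{L^2(E)}^2\,dE\lesssim M^{p-q}U.$$

If $\pi_E\bar f(y)>C_1\ell^{p-q}$, then $\theta^Ty\notin J_\theta$ whenever $\omega(\theta,E)>0$, so $v_E(y)$ is negligible. Apply (A.2) on each $E$, and then Cauchy–Schwarz in $E$. Up to a negligible error, the small directions contribute at most
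$$C\{\delta(M\ell)^{p-q}U\}^{1/2}\lessapprox N^\kappa\sqrt{\delta U}.$$

For $M=M_0$, use the same argument with $\omega\equiv1$ and $\pi_E\bar f\lesssim1$. The contribution is at most $C(\delta M_0^{p-q}U)^{1/2}$. This is also $\lessapprox N^\kappa\sqrt{\delta U}$, because $p-q\le2\kappa$.

**Step 5: conclusion.** There are $O(L)$ values of $M\le L^3N^2$. Since $a\lambda U\gtrapprox\epsilon$, the negligible errors can be absorbed, and (A.6) gives $a\lambda U\lessapprox N^\kappa\sqrt{\delta U}$. Therefore
$$\delta\gtrapprox\lambda^2a^2VN^{-2\kappa}\gtrapprox\lambda^2(a^2V)^{1+\kappa}.\tag{A.10}$$
Now use $a^2V\lessapprox1$, then (A.5), and finally $\alpha\ge2$ and $\lambda\lesssim1$:
$$\delta\gtrapprox\lambda^2(a^2V)^\alpha\gtrapprox\lambda^{2-\alpha}\epsilon^\alpha\gtrsim\epsilon^\alpha.\qquad∎$$

### Proof for Theorem 2

Appending independent standard normal coordinates to both classes changes none of the maximum separations, by the data processing inequality. We may therefore take $p=r$.

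**Part 1.** For small $w>0$, put $\ell=10w^{(p-q)/(2p-q-1)}$ and $\zeta=w/\ell$. Then $\ell^2\ge100w$ and $\ell^{-(p-1)}\zeta^{p-q}\asymp1$.

*The normals.* Take a maximal $5\ell$-separated subset of the unit sphere. It has $m\asymp\ell^{-(p-1)}$ points. Draw $\nu_1,\dots,\nu_m$ independently and uniformly from the spherical caps of radius $\ell$ about them. For a $q$-dimensional subspace $E$, let
$$S(E)=\sum_i\{1+\mathrm{dist}(\nu_i,E)/\zeta\}^{-2p}.$$
The set of unit vectors within $t$ of $E$ has measure $O(t^{p-q})$. Thus $\mathbb E\,S(E)\lesssim m\zeta^{p-q}\lesssim1$. The summands are independent and lie in $[0,1]$, so $\Pr\{S(E)>t\}\lesssim e^{-t}$.

Moving $E$ by $\zeta$ changes $S(E)$ by a bounded factor. A union bound over a $\zeta$-net of the Grassmannian gives a choice of normals with
$$\sup_ES(E)\lesssim\log(1/w),\qquad|\nu_i-\nu_j|\ge3\ell\quad(i\ne j).$$

*The densities.* For each $i$, use the coordinates $s=(\nu_i^Tx-1)/w$ and $y=P_{\nu_i^\perp}x/\ell$. Let $Q_i=s+|y|^2$ and $Q=\max(0,Q_1,\dots,Q_m)$. Define the log-concave density
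$$f_1=Z^{-1}e^{-Q^2}1\{Q\le2,\ |x|\le2\}.$$

We have $2(\nu_j^Tx-1)=|x|^2-1-|x-\nu_j|^2$ and $|P_{\nu_j^\perp}x|\le|x-\nu_j|$. These relations show that $Q=0$ on the unit ball, so $Z\asymp1$.

On $O_i=\{|(s,y)-(1,0)|<1/10\}$ we have $|x|^2\le1+\ell^2$ and $|x-\nu_j|\ge2\ell$ for $j\ne i$. The same relations give $Q_j<0<Q_i<2$ there. In particular, the sets $O_i$ are disjoint, and $Q^2=(s+|y|^2)^2$ is uniformly strongly convex in the coordinates $(s,y)$ on $O_i$.

Fix a nonzero smooth bump $\psi(s,y)$ compactly supported in this ball. Let $g_i=c\,\partial_s^p\psi$ in the $i$th coordinates, and put $f_2=f_1+Z^{-1}\sum_ig_i$. For small $c$, $f_2$ is a log-concave density, and
$$\mathcal D_p\asymp m\,w\ell^{p-1}\asymp w.$$

*The projections.* Fix $E$, and suppose that $t_i=\mathrm{dist}(\nu_i,E)\ge\zeta$. There is a unit vector $v\in E^\perp$ with $v^T\nu_i=t_i$. Then
$$\partial_s=(w/t_i)\,\partial_v-(\zeta/t_i)\,(P_{\nu_i^\perp}v)^T\nabla_y.$$
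In the expansion of $\partial_s^p\psi$, all terms containing $\partial_v$ integrate to zero along $E^\perp$. Hence $\pi_Eg_i=\pi_E\tilde g_i$ for a function $\tilde g_i$ supported in $O_i$ with $|\tilde g_i|\lesssim(1+t_i/\zeta)^{-p}$. If $t_i<\zeta$, take $\tilde g_i=g_i$.

By Cauchy–Schwarz along the fibres,
$$H^2(\pi_Ef_1,\pi_Ef_2)\lesssim\int\frac{(\pi_E\sum_i\tilde g_i)^2}{\pi_Ef_1}\le\int\frac{(\sum_i\tilde g_i)^2}{f_1}\lesssim w\ell^{p-1}S(E)\lesssim w^{1+\kappa}\log(1/w).$$

**Part 2.** Let $f_1$ be standard normal on $\mathbb R^2$. Fix $\eta'>0$, let $R\to\infty$, and put $\lambda=e^{-R^2/2}$ and $n=\lambda^{-\eta'}$. For a nonzero radial bump $\psi$ on the unit disc, set
$$g=\lambda n^{-3}\psi(x_1-R,x_2)\sin(nx_2),\qquad f_2=f_1+g.$$
We have $\int g=0$, and $f_1=\lambda e^{O(R)}$ on the support of $g$. Thus $g/f_1\to0$ in $C^2$, and $f_2$ is a log-concave density. Moreover, $\mathcal D_2=\lambda n^{-6}e^{O(R)}\ge\lambda^{1+7\eta'}$ for large $R$.

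If $|\theta_1|\le n^{-1/2}$, then $\pi_\theta g=O(\lambda)$ is supported in $[-2,2]$, where $\pi_\theta f_1\gtrsim1$. Otherwise, repeated integration by parts along $\theta^\perp$ gives $\pi_\theta g=O(\lambda^k)$ for every $k$, while $\pi_\theta f_1\ge\lambda e^{-O(R)}$ on its support. In both cases $\int(\pi_\theta g)^2/\pi_\theta f_1=O(\lambda^2)$. Hence $\mathcal D_1=O(\lambda^2)$, and it suffices to take $\eta'$ small. ∎

### Proof for Theorem 3

The following lemma makes the bound independent of the number of columns of $B$.

**Lemma 4.** *Let $(U,V)\in\mathbb R^k\times\mathbb R^m$ have a log-concave density, and let $\Sigma(u)=\mathrm{cov}(V\mid U=u)$. After a fixed invertible linear transformation of $V$,*
$$\Pr\{t^{-1}I\preceq\Sigma(U)\preceq tI\}\ge1-C_mt^{-1/2},\qquad t\ge1.$$

**Proof.** All constants here depend only on $m$. Call $\Sigma_0,\Sigma_1$ *$t$-close* if $t^{-1}\Sigma_0\preceq\Sigma_1\preceq t\Sigma_0$. Let $g$ be the density of $U$. Take $u_0,u_1$ in the interior of its support, and write $\Sigma_i=\Sigma(u_i)$.

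By (A.1), the joint density at $(u_i,v)$ is at least $cg(u_i)(\det\Sigma_i)^{-1/2}$ for $v$ in a translate of the ellipsoid $\{v^T\Sigma_i^{-1}v\le c\}$. The Minkowski average of these two ellipsoids has volume at least $c\det(\Sigma_0+\Sigma_1)^{1/2}$. Log-concavity gives
$$g\Big(\frac{u_0+u_1}2\Big)\ge c\sqrt{g(u_0)g(u_1)}\ \frac{\det(\Sigma_0+\Sigma_1)^{1/2}}{(\det\Sigma_0\det\Sigma_1)^{1/4}}.$$
The last ratio is at least $t^{1/4}$ if the matrices are not $t$-close.

Suppose that no pair in $A_0\times A_1$ gives $t$-close matrices. The Prékopa–Leindler inequality, applied to $g1_{A_0}$ and $g1_{A_1}$, then gives
$$\Pr(U\in A_0)\Pr(U\in A_1)\le Ct^{-1/2}.\tag{A.11}$$
It therefore suffices to find a set $A$ of probability at least $c$ on which $\Sigma(u)$ is $C$-close to $I$.

We construct $A$ by induction on the size of the leading block of $\Sigma$. Suppose that the leading $(j-1)\times(j-1)$ block is $C$-close to the identity on $A$. Let $Z$ be a real function on $A$ for which $t$-closeness bounds $|Z(u_0)-Z(u_1)|$ in terms of $t$ and $m$. Applying (A.11) to the lower and upper quartile sets of $Z$ on $A$ bounds its interquartile range. We can thus confine $Z$ to an interval of bounded length while keeping half of the probability of $A$.

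Consider the linear regression of $V_j$ on $V_{<j}$ under $\Sigma(u)$, with coefficient vector $b(u)$. First take $Z$ to be the logarithm of the residual variance, and rescale $V_j$ so that this variance is of order one on $A$.

Next take $Z$ to be each coordinate of $b$ in turn. This is allowed because, for $t$-close matrices, the variance of $V_j-b(u_0)^TV_{<j}$ under $\Sigma(u_1)$ lies between $c|b(u_0)-b(u_1)|^2$ and $Ct$. Subtracting a fixed linear combination of $V_{<j}$ from $V_j$ now makes $b$ bounded on $A$. The leading $j\times j$ block is then $C$-close to the identity. ∎

**Lemma 5.** *Let $f_1,f_2$ be log-concave on $\mathbb R^m$, $m\ge2$, with $f_1$ isotropic and $H^2(f_1,f_2)\ge h>0$. Then $\int H^2(\pi_\theta f_1,\pi_\theta f_2)\,d\theta\gtrsim h^{10m+4}$.*

**Proof.** We may assume that $h$ is small. We have $\int(f_1-f_2)_+\ge h$. Let $K=\{f_1\ge h^2\}$. Up to powers of $\log(1/h)$, $K$ has bounded volume, and $K^c\cup\{\mathrm d<h^2\}$ has $f_1$-mass $O(h^2)$. So some $x\in K$ satisfies $\mathrm d(x)\ge h^2$ and $f_1(x)-f_2(x)\ge h^2$.

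By concavity of $\log f_1$, the density $f_1$ varies by $O(h^3\log(1/h))$ within distance $h^5$ of $x$. The half-space argument of Step 1 gives an open ball of radius $h^5/2$ on which $f_1-f_2\ge h^2/2$.

Let $u$ be a fixed bump rescaled to this ball. Formula (A.8), without the frequency decomposition, gives $u(x)=\int\phi_\theta(\theta^Tx)d\theta$ with
$$\|\phi_\theta\|_\infty\lesssim\int|s|^{m-1}|\widehat u(s\theta)|\,ds\lesssim1.$$
By (A.2), $h^{5m+2}\lesssim\int u(f_1-f_2)\lesssim\int H(\pi_\theta f_1,\pi_\theta f_2)\,d\theta$. Cauchy–Schwarz completes the proof. ∎

We now prove the theorem. Assume that $B$ has full column rank and $\Delta=\Delta(B)>0$. Put $U=B^TX$. Extend $B$ to a basis of $\mathrm{span}(B,\beta)$, and let $V\in\mathbb R^m$ be the added coordinates. Then $m\le d$ and $\mathcal H(U,V)=\mathcal H(X)$. The case $m=1$ is immediate, so assume $m\ge2$.

Let $g_j$ be the density of $U$ in class $j$. Let $h(u)$ and $h_\theta(u)$ be the squared Hellinger distances between the two conditional laws, given $U=u$, of $V$ and of $\theta^TV$ respectively. Then
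$$\Delta=\int\sqrt{g_1g_2}\,h\,du,\qquad\mathcal H(U,\theta^TV)-\mathcal H(U)=\int\sqrt{g_1g_2}\,h_\theta\,du.$$

Apply Lemma 4 in class 1 with $t=C\Delta^{-4}$. The exceptional set has $g_1$-mass at most $\Delta^2/16$, and hence $\sqrt{g_1g_2}$-mass at most $\Delta/4$. Consequently, the set
$$A=\{u:\ t^{-1}I\preceq\Sigma(u)\preceq tI,\ \ h(u)\ge\Delta/4\}$$
has $\sqrt{g_1g_2}$-mass at least $\Delta/2$.

For $u\in A$, both conditional laws are log-concave. Standardizing the first one changes the uniform distribution of directions by a density between $t^{-m}$ and $t^m$. Lemma 5 gives
$$\int h_\theta(u)\,d\theta\gtrsim t^{-m}\Delta^{10m+4}\gtrsim\Delta^{14m+4}.$$
Integrating over $A$ shows that the gain, averaged over $\theta$, is at least $c\Delta^{14m+5}\ge c\Delta^\gamma$. ∎

### Proof for Corollary 1

Apply Theorem 3 along a sequence of $p\times q$ matrices whose separations tend to $\mathcal D_q$. This gives $\mathcal D_{q+1}-\mathcal D_q\ge c_d\{\mathcal H(X)-\mathcal D_q\}^\gamma$.

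For forward selection, $\Delta(B_{k+1})\le\Delta(B_k)-\tfrac12c_d\Delta(B_k)^\gamma$. Until the deficit vanishes, convexity shows that $\Delta(B_k)^{1-\gamma}$ increases by at least $(\gamma-1)c_d/2$ at each step. ∎
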